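\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\BC}{\mathbb C}
\newcommand{\BE}{\mathbb E}
\newcommand{\BR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\samples}{\mathfrak n}
\newcommand{\locality}{\mathfrak K}
\newcommand{\degree}{\mathfrak d}
\newcommand{\qe}{q_{\mathrm{even}}}
\newcommand{\qo}{q_{\mathrm{odd}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\act}{act}
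\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal windows for learning from quantum Gibbs states, via flat filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much of a quantum Gibbs state must be observed to estimate its inverse temperature $\beta$, when the Hamiltonian is known inside the observed ball and unknown outside it. If the center of the ball has thermal fluctuations of size $\gamma$, a ball of radius $R$ gives relative error $\eps$ exactly when $R\log(1+R/\beta)$ is at least of order $\log(1/\gamma\eps)$. The critical radius therefore grows like $\sqrt\beta$, far below the thermal length $\beta$. Above this radius, the number of copies needed is $(1/\gamma\eps)^{\Theta(1+\beta/R)}$, up to a factor $R^2$. If the couplings inside the ball are unknown, we show that radius $\Theta(\beta)$ is necessary and sufficient to learn the central ones to fixed accuracy. The best previous radii were $O(\beta^2)$ on lattices and $O(\beta^4)$ on general graphs. Our main tool is a band-limited analogue of the flat polynomial approximations of~\cite{BLMT24,Nar24}.
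\end{abstract}

\section{Introduction}

The parameters of a classical Gibbs distribution can be read off locally. The joint law of a spin and its neighbors determines the couplings at that spin, whatever the rest of the system looks like. This fails for a quantum Gibbs state $\rho\propto e^{-\beta H}$, and the known substitutes have to look farther as the temperature drops.

In the learning algorithms of Bakshi, Liu, Moitra, and Tang~\cite{BLMT24} and of Narayanan~\cite{Nar24}, the substitute is the KMS identity $\tr(\rho\, Qe^{-\beta H}Pe^{\beta H})=\tr(\rho PQ)$, with the conjugation replaced by a \emph{flat polynomial} in $\ad_H=[H,\cdot\,]$. Narayanan's polynomial has degree $O(\beta^2\log\frac1\eps)$, and this degree plays two roles. It is the distance out to which the identity inspects the state. It also governs how much the statistical error is amplified, which leads to a sample complexity of the form $(1/\eps)^{O(\beta^2)}$.

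We treat distance and copies as separate resources. The observer receives copies of the marginal of $\rho$ on one ball, the \emph{window}, and knows nothing about the system beyond it. The most basic task in this model is to find the one parameter that every KMS identity involves, the temperature.

\paragraph{Prior work:}
Chen, Anshu, and Nguyen~\cite{CAN25} proved that on any bounded-degree graph, a window of radius $O(\beta^4+\beta\log\frac1\eps)$ determines the coefficients at its center up to error $\eps$. For lattices, Yang~\cite{Yan26}, building on Bergamaschi~\cite{Ber26}, gave a nearly sample-optimal algorithm whose measurements have radius $O(\beta^2+\beta\log\frac1\eps)$. Yang also asked whether this radius can be reduced at the same sample complexity, or whether different radii can be separated information-theoretically. We know of no lower bound on the radius of a window that grows with $\beta$. The restriction to one window is essential here, since constant-size measurements suffice when data from the entire system may be combined~\cite{AAKS21,KG26}.

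Local notions of temperature have a long history in physics. One line of work asks when a marginal is close to a thermal state of a truncated Hamiltonian, or to a marginal of such a state~\cite{HMH04,KGK14}. Another computes the Fisher information of a marginal when the whole Hamiltonian is known~\cite{DRFG16}. Neither determines how well unknown surroundings can imitate a change of temperature. This leads to the following question.

\begin{question}
How large must a window be to determine $\beta$ up to relative error $\eps$, if the surroundings are unknown? And does $\beta$ ever have to appear in the exponent of $1/\eps$ in the number of copies?
\end{question}

\paragraph{Our work.}
We answer both parts. One might expect the critical radius to be of order $\beta$, the distance that information travels in time $\beta$. It is in fact of order $\sqrt\beta$, as long as the center of the window is not frozen. For radii $R$ between $\sqrt\beta$ and $\beta$, the temperature must appear in the exponent, and the correct exponent is $\Theta(\beta/R)$. We also show that learning unknown couplings to fixed accuracy has critical radius $\Theta(\beta)$. Our upper bounds hold on every bounded-degree graph, and our lower bounds hold for nearest-neighbor chains.

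\subsection{Problem Statement}

We begin with the class of Hamiltonians and the notion of a window.

\begin{defn}[Low-interaction Hamiltonian~\cite{HKT22}]
A \emph{low-interaction Hamiltonian} on $n$ qubits is a sum $H=\sum_a\lambda_aE_a$ of distinct non-identity Pauli strings $E_a$ with coefficients $\lambda_a\in[-1,1]$, where each $E_a$ acts on at most $\locality$ qubits and overlaps at most $\degree$ other terms. Its Gibbs state is $\rho=e^{-\beta H}/\tr e^{-\beta H}$.
\end{defn}

We fix $\locality\ge2$ and $\degree\ge5$. All constants, including the positive constants $c$ and $C$, which may change between occurrences, depend only on these two numbers. We set $\eps_0=e^{-22}$.

\begin{defn}[Window]
Fix a qubit $o$, and call two qubits adjacent if some $E_a$ acts on both. For an integer $R\ge1$, let $B_R$ be the ball of radius $R$ around $o$. The \emph{window} of radius $R$ consists of $B_R$ and the list of terms $E_a$ supported in $B_R$. We write $H_R$ for the part of $H$ made of these terms, $\rho_R$ for the marginal of $\rho$ on $B_R$, and $\cP$ for the set of all Pauli strings on $B_1$.
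\end{defn}

A qubit that does not fluctuate says nothing about the temperature; for instance, we could have $H=0$. The next quantity measures the fluctuations at $o$.

\begin{defn}[Activity]
The \emph{activity} at $o$ is $\act(H,\beta):=\beta^2\sum_{P\in\cP}\|\rho^{1/4}[H,P]\rho^{1/4}\|_F^2$.
\end{defn}

A qubit with level spacing $1/\beta$ has activity $\Theta(1)$, and the end of a long uniform XX chain has activity $\Omega(1/\beta)$, by \eqref{eq:chain-act} below. If any term at $o$ has a coefficient of constant size, then the activity is at least $e^{-O(\beta)}$ (Proposition~\ref{prop:act}).

\begin{problem}[Thermometry]\label{prob:thermo}
We are given a window of radius $R$, the operator $H_R$, parameters $b\ge1$ and $\gamma,\eps>0$, and $\samples$ copies of $\rho_R$. We are promised that $\beta\in[b,3b/2]$ and $\act(H,\beta)\ge\gamma$. We must output $\hat\beta$ such that $|\hat\beta-\beta|\le\eps\beta$ with probability at least $2/3$.
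\end{problem}

\begin{problem}[Local learning]\label{prob:learn}
We are given a window of radius $R$, parameters $\beta\ge1$ and $\eps>0$, and $\samples$ copies of $\rho_R$. All coefficients are unknown. With probability at least $2/3$, we must estimate $\lambda_a$ up to error $\eps$ for every term $E_a$ acting on $o$.
\end{problem}

In both problems, an algorithm must succeed for every low-interaction Hamiltonian consistent with its input.

\subsection{Main Theorems}

Our first theorem gives the critical radius and the number of copies for thermometry.

\begin{theorem}\label{thm:thermo}
Let $b\ge1$, $0<\eps\le\eps_0$, and $\frac18e^{-b/4}\le\gamma\le\frac18$. Write $L=\log\frac1{\gamma\eps}$.
\begin{enumerate}
\item If $R\log(1+R/b)\ge CL$, then Problem~\ref{prob:thermo} can be solved with $(1/\gamma\eps)^{O(1+b/R)}$ copies, measured one at a time. This part also holds for all smaller $\gamma$.
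\item If $R\log(1+R/b)\le cL$, then Problem~\ref{prob:thermo} cannot be solved with any number of copies.
\item For every $R$, Problem~\ref{prob:thermo} requires $R^{-2}\cdot(1/\gamma\eps)^{\Omega(1+b/R)}$ copies. The factor $R^{-2}$ can be omitted when $\gamma\eps\le1/b$.
\end{enumerate}
\end{theorem}

Solving for $R$, the critical radius is
\[\Theta\left(\sqrt{\beta L}+\frac{L}{\log(e+L/\beta)}\right).\]
This is also the degree needed to approximate $e^{-\beta x}$ within $e^{-L}$ on $[0,1]$~\cite{AA22}. So when cost is measured by distance, a many-body system behaves as if $\ad_H$ were bounded, and flatness costs nothing.

Our second theorem treats unknown couplings, and makes no assumption on the activity.

\begin{theorem}\label{thm:learn}
Let $\beta\ge1$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item If $R\ge C\beta\log\frac1\eps$, then Problem~\ref{prob:learn} can be solved with $(1/\eps)^{O(\beta)}$ copies.
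\item If $R\log(1+R/\beta)\le c\,(\beta+\log\frac1\eps)$, then there are two nearest-neighbor chains that have the same window and exactly the same marginal $\rho_R$, and whose coefficients on a term at $o$ differ by more than $2\eps$.
\end{enumerate}
\end{theorem}

For fixed $\eps$, the critical radius is therefore $\Theta(\beta)$. It is attained with $e^{O(\beta)}$ copies, and $e^{\Omega(\beta)}$ copies are necessary at any radius~\cite{HKT22}. Theorem~\ref{thm:learn} leaves the optimal dependence on $\eps$ open. Its algorithm measures copies jointly, its sample complexity has a worse dependence on $\eps$ than that of~\cite{Yan26}, and we make no claim about its runtime.

The upper bound for thermometry rests on the following approximation, which we call a \emph{flat filter}.

\begin{theorem}\label{thm:filter}
Let $0<T\le b$, $\tau\in[b/2,3b/4]$, and $0<\delta<1$. There is a function $\kappa:[-T,T]\to\BC$ with $\|\kappa\|_1\le\delta\cdot(1/\delta)^{20b/T}$ such that, for all $x\in\BR$,
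\[\left|\int_{-T}^T\kappa(t)e^{itx}\,dt-e^{-\tau x}\right|\le\delta\cdot\max(1,e^{-bx}).\]
\end{theorem}

As with a flat polynomial, the error may be large for negative $x$, where the Gibbs weights suppress it.

\subsection{Technical Overview}

\subsubsection{Thermometry}

The imaginary-time correlation $\tau\mapsto\tr(\rho Pe^{-\tau H}Pe^{\tau H})$ is convex and has its minimum at $\beta/2$. Dornheim et al.~\cite{DBK22} use this fact to extract temperatures from X-ray scattering data. Our task is to evaluate this function from a small window.

\paragraph{Prior approach.}
A flat polynomial extrapolates to imaginary time from the derivatives of the real-time correlation at $t=0$. Each derivative moves one step farther from $o$. The Gaussian filters of~\cite{CAN25} instead average over real times of order $\beta$, and their light cone has radius at least of order $\beta$.

\paragraph{Our approach.}
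We extrapolate from an interval $[-T,T]$ with $1\ll T\ll\beta$, using the classical formula of Carleman, Goluzin, and Krylov (see~\cite{Aiz93}). This amplifies errors by $e^{O(\beta L/T)}$. However, ignoring everything beyond radius $R$ causes an error of only $e^{-R}$ when $T$ is a small multiple of $R$. So the bias is small once $R\gtrsim\beta L/R$, and the amplification has to be paid for only in copies. A related diffusive scaling of imaginary time underlies the thermal area law of~\cite{KAA21}.

\subsubsection{Unknown couplings}

Suppose the Gibbs states of $H$ and $G$ agree on the window. We evolve a Pauli string under both Hamiltonians and consider the overlap $F(t)$ of the two results. After smoothing, the two KMS identities make $F$ almost periodic with period $i\beta$, and a bounded periodic entire function is constant. This is the textbook proof that a KMS state determines its dynamics. Fredenhagen~\cite{Fre85} proved an approximate statement of this kind for local algebras, and~\cite{CAN25} also compares the two evolutions through Gaussian filters.

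The difficulty is that $F$ can be as large as $e^{\Theta(\beta)}$ off the real axis, while periodicity only gains a factor $e^{-\Theta(R/\beta)}$. Multiplying these would give radius $\beta^2$. We use the fact that $F$ is bounded on the real axis, which lets us apply the gain to $\log|F|$.

\subsubsection{Lower bounds}

An XX chain is encoded by a measure on $[-1,1]$. Its couplings and its marginal in the window depend only on $O(R)$ linear statistics of this measure. By duality, as in the moment-matching method from statistics~\cite{WY20}, either two temperatures can produce the same statistics, or some polynomial of degree $2R$ separates them. Such a polynomial must be large at one point and must decay like $e^{-\beta x/2}$ on the positive axis, down to the level $\gamma\eps$. A lower bound on its degree then bounds the radius, and a lower bound on its size bounds the number of copies.

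\section{Preliminaries}

\subsection{Local Dynamics}

We write $P^H(t)=e^{itH}Pe^{-itH}$ and $\|A\|_\rho^2=\tr(\rho A^\dagger A)$. We use the Lieb--Robinson bound in the following form.

\begin{proposition}[{\cite[Lemma 5]{HHKL18}}]\label{prop:LR}
There is a constant $v\ge1$ such that $\|P^H(t)-P^{H_R}(t)\|\le(v|t|/R)^R$ for all $P\in\cP$, $t\in\BR$, and $R\ge1$.
\end{proposition}

Let $e_j$ be the eigenvalues of $H$ and $\pi_j$ their Gibbs weights. For $P\in\cP$, written in an eigenbasis of $H$, let $\mu_P$ be the probability measure that places mass $\pi_j|P_{kj}|^2$ at $e_k-e_j$ for each pair $j,k$. For every function $f$,
\begin{equation}\label{eq:spectral}
\tr(\rho P\,f(\ad_H)P)=\int f\,d\mu_P,\qquad\|f(\ad_H)P\|_\rho^2=\int|f|^2\,d\mu_P,\qquad\int e^{-\beta x}\,d\mu_P=1.
\end{equation}

\begin{proposition}\label{prop:tail}
There is a constant $J$ such that $\|\ad_H^jP\|\le J^jj!$ for all $j\ge0$ and $P\in\cP$. Consequently, $\int\cosh(x/2J)\,d\mu_P\le4/3$.
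\end{proposition}

\begin{proof}
Each summand of an $i$-fold commutator is supported on $B_1$ and the supports of $i$ terms, so it overlaps at most $(|B_1|+i)(\degree+1)$ terms. This gives the first claim with $J=2|B_1|(\degree+1)$. By \eqref{eq:spectral}, $\int x^{2j}d\mu_P\le J^{2j}(2j)!$, and the second claim follows by summing the Taylor series.
\end{proof}

The next fact is a version of the Pauli averaging arguments in~\cite{AAKS21,Yan26}. It holds for every state, so it loses nothing at low temperature.

\begin{proposition}\label{prop:twirl}
Let $V=\sum_av_aE_a$, and let $\rho$ be any state. If $E_a$ acts on $o$, then $|v_a|\le\max_{P\in\cP}\|[V,P]\|_\rho$.
\end{proposition}

\begin{proof}
Choose a Pauli matrix $S$ on $o$ that anticommutes with $E_a$, and let $D=[V,S]$. Then $D$ is supported on $B_1$ and has a Pauli coefficient of modulus $2|v_a|$. Averaging over $P\in\cP$ gives $\BE_P\|DP\|_\rho^2=2^{-n}\tr(D^\dagger D)\ge4v_a^2$. On the other hand, $DP=[V,SP]-S[V,P]$, and $SP$ lies in $\cP$ up to a phase. So $\|DP\|_\rho$ is at most twice the maximum in the statement.
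\end{proof}

\begin{proposition}\label{prop:act}
If $\beta\ge1$ and some term acting on $o$ has $|\lambda_a|\ge\lambda>0$, then $\act(H,\beta)\ge\lambda^2e^{-C\beta/\lambda^2}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:twirl}, some $P\in\cP$ has $\int x^2d\mu_P\ge\lambda^2$. This $P$ contributes $\beta^2\int x^2e^{-\beta x/2}d\mu_P$ to the activity. Apply Jensen's inequality to the probability measure proportional to $x^2d\mu_P$, and note that $\int|x|^3d\mu_P\le C$ by Proposition~\ref{prop:tail}.
\end{proof}

\subsection{Harmonic Measure and Polynomial Growth}

The facts in this subsection are classical; see~\cite{Ran95}. The \emph{two-constants theorem} concerns a bounded analytic function $F$ on a domain. If $|F|\le M_1$ on a part of the boundary that has harmonic measure $w$ at $z$, and $|F|\le M_0$ on the rest, then $|F(z)|\le M_0^{1-w}M_1^w$.

\begin{proposition}\label{prop:harmonic}
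Harmonic measure has the following properties.
\begin{enumerate}[label=(\alph*)]
\item In the strip $0<\im z<b$, seen from $i\tau$, its density on the real axis is
\[\frac1{2b}\cdot\frac{\sin(\pi\tau/b)}{\cosh(\pi t/b)-\cos(\pi\tau/b)}.\]
\item In the rectangle $|\re z|<T$, $0<\im z<\beta$, seen from $t+i\tau$, each vertical side has measure at most $\frac2\pi\arctan\frac{\sin(\pi\tau/\beta)}{\sinh(\pi(T-|t|)/\beta)}$.
\item In the upper half of the unit disc, seen from $z$, the arc has measure at most $\frac4\pi\arctan|z|$. Hence, in the unit disc slit along $[0,1)$, the circle has measure at most $\frac4\pi\arctan\sqrt{|z|}$.
\end{enumerate}
\end{proposition}

For a polynomial $q$, we write $\|q\|=\max_{[-1,1]}|q|$, and we write $q=\qe+\qo$ for its even and odd parts. The Chebyshev polynomial of degree $k$ is $\Phi_k$.

\begin{proposition}\label{prop:growth}
Let $q$ have degree at most $k$.
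\begin{enumerate}[label=(\alph*)]
\item If $|q|\le1$ on an interval of length at least $1/2$, then $|q|\le e^{k\sqrt{8y}}$ at every real point at distance $y$ from the interval.
\item For all $z\in\BC$, we have $|q(z)|\le\|q\|e^{k|z|}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The extremal property of Chebyshev polynomials bounds the value in (a) by $\Phi_k(1+4y)\le e^{k\sqrt{8y}}$. The Bernstein--Walsh inequality bounds the value in (b) by $\|q\|(|z|+\sqrt{1+|z|^2})^k\le\|q\|e^{k|z|}$.
\end{proof}

\subsection{XX Chains}\label{sec:chains}

We recall the standard map from measures to chains (see, e.g.,~\cite{CRHP10}). Let $\sigma$ be an even probability measure on $[-1,1]$ whose support consists of $n\ge R+1$ points. Let $p_0,\dots,p_{n-1}$ be its orthonormal polynomials, and let $h_{jk}=\int xp_jp_k\,d\sigma$. The matrix $h$ is tridiagonal, with zero diagonal and with entries in $[0,1]$. On qubits $0,\dots,n-1$, with $o=0$, define
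\[H_\sigma:=\sum_{j=0}^{n-2}\frac{h_{j,j+1}}2\,(X_jX_{j+1}+Y_jY_{j+1}).\]
This is a low-interaction Hamiltonian with $B_R=\{0,\dots,R\}$. The polynomials $p_0,\dots,p_R$ and the couplings in the window depend only on the moments of $\sigma$ of order at most $2R$. In particular, $h_{01}^2=\int x^2d\sigma$.

The Jordan--Wigner transformation gives $H_\sigma=\sum h_{jk}\psi_j^\dagger\psi_k$, and the modes $\psi_0,\dots,\psi_R$ generate all operators on $B_R$. So $\rho_R$ is the Gaussian state determined by the matrix
\begin{equation}\label{eq:Gamma}
\Gamma_{jk}:=\tr(\rho[\psi_j,\psi_k^\dagger])=\int p_j(x)p_k(x)\tanh(\beta x/2)\,d\sigma,\qquad0\le j,k\le R.
\end{equation}
The Pauli matrices $X_0$ and $Y_0$ are linear in $\psi_0$ and $\psi_0^\dagger$. Expanding them in the eigenmodes of $h$ gives $d\mu_{X_0}=d\mu_{Y_0}=(1+\tanh(\beta x/2))\,d\sigma$, and hence
\begin{equation}\label{eq:chain-act}
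\act(H_\sigma,\beta)\ge2\int(\beta x)^2\sech(\beta x/2)\,d\sigma.
\end{equation}

\begin{proposition}[\cite{BMEL25}]\label{prop:gaussian}
Two number-conserving fermionic Gaussian states $\rho,\rho'$ with matrices $\Gamma,\Gamma'$ satisfy $\|\rho-\rho'\|_1\le\|\Gamma-\Gamma'\|_1$.
\end{proposition}

\section{Filter Construction}

\subsection{The Filter}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Work in the strip $0<\im z<b$. Let $u(z)$ be the harmonic measure of $[-T,T]$, and let $w=u(i\tau)$. For $|t|\le b$, the density in Proposition~\ref{prop:harmonic}(a) is at least $1/(40b)$, so $w\ge T/(20b)$.

Let $\phi$ be the analytic function with $\re\phi=u$ and $\phi(i\tau)=w$. It extends continuously to the two edges of the strip, except at $\pm T$. For fixed $x\in\BR$, define
\[F(z):=e^{izx}\cdot\delta^{\,1-\phi(z)/w}.\]
This function is bounded and analytic, and $F(i\tau)=e^{-\tau x}$. So $e^{-\tau x}$ is the integral of $F$ against the harmonic measure at $i\tau$.

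On the boundary outside $[-T,T]$, we have $u=0$, so $|F|\le\delta\max(1,e^{-bx})$ there. The integral over $[-T,T]$ equals $\int\kappa(t)e^{itx}dt$, where $\kappa(t)$ is $\delta^{1-\phi(t)/w}$ times the density of harmonic measure. This $\kappa$ does not depend on $x$, and $\|\kappa\|_1=w\,\delta^{1-1/w}\le\delta^{1-20b/T}$.
\end{proof}

\subsection{The Imaginary-Time Correlation}

Define $g(\tau):=\BE_{P\in\cP}\int e^{-\tau x}d\mu_P$. We first show that $g$ can be evaluated from the window.

\begin{lemma}\label{lem:estimate}
Let $\beta\ge b$, $\tau\in[b/2,3b/4]$, and $0<\delta\le1/2$. Suppose that $R\log(1+R/b)\ge C\log\frac1\delta$. Given $H_R$ and $(1/\delta)^{O(1+b/R)}$ copies of $\rho_R$, one can estimate $g(\tau)$ up to error $4\delta$, with failure probability at most $\delta^2$.
\end{lemma}

\begin{proof}
Set $T=\min(b,R/(ev))$. We claim that
\begin{equation}\label{eq:T}
\frac Tb\cdot\log\frac R{vT}\ge c\log\left(1+\frac Rb\right).
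\end{equation}
If $R\le evb$, the left side equals $R/(evb)$, and the claim is clear. Otherwise, it equals $\log\frac R{vb}\ge1$, while $\log(1+\frac Rb)\le\log(2v)+\log\frac R{vb}$. This proves \eqref{eq:T}, and so our assumption gives $(vT/R)^R\le\delta^{20b/T}$.

Let $\kappa$ be given by Theorem~\ref{thm:filter}. Since $\max(1,e^{-bx})\le1+e^{-\beta x}$, Equation~\eqref{eq:spectral} shows that
\[\left|\BE_P\int\kappa(t)\tr(\rho PP^H(t))\,dt-g(\tau)\right|\le2\delta.\]
By Proposition~\ref{prop:LR}, replacing $P^H(t)$ with $P^{H_R}(t)$ changes the integral by at most $\|\kappa\|_1(vT/R)^R\le\delta$.

For each copy, draw $P$ uniformly and draw $t$ with density $|\kappa|/\|\kappa\|_1$. Run the Hadamard test for the unitary $\frac{\kappa(t)}{|\kappa(t)|}PP^{H_R}(t)$, which is known and acts on $B_R$, and multiply the $\pm1$ outcome by $\|\kappa\|_1$. The mean of the result is within $3\delta$ of $g(\tau)$. By Hoeffding's inequality, $O(\delta^{-40b/T}\log\frac1\delta)$ copies suffice.
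\end{proof}

Next, we show that approximate minimizers of $g$ lie near $\beta/2$.

\begin{lemma}\label{lem:shape}
Let $\tau\in[0,\beta]$ and $\Delta=|2\tau-\beta|/\beta$. Then $\frac{\act(H,\beta)}{8|\cP|}\cdot\Delta^2\le g(\tau)-g(\beta/2)\le\Delta$.
\end{lemma}

\begin{proof}
Pairing the indices $(j,k)$ and $(k,j)$ gives
\[g(\tau)=\BE_P\sum_{j,k}\sqrt{\pi_j\pi_k}\,|P_{kj}|^2\cosh\big((\tau-\beta/2)(e_k-e_j)\big).\]
The lower bound follows from $\cosh y\ge1+y^2/2$. The upper bound holds because $g$ is convex and nonnegative, with $g(0)=g(\beta)=1$.
\end{proof}

\section{Stability of the Coefficients}

Here we prove that two Hamiltonians whose Gibbs states nearly agree on a window must nearly agree at its center.

\begin{theorem}\label{thm:stability}
Let $\beta\ge1$, $s\ge16$, $T=s\beta$, and $R\ge2evT$. Let $H$ and $G$ be low-interaction Hamiltonians with the same window of radius $R$. Let $\lambda_a,\lambda_a'$ be their coefficients and $\rho,\rho'$ their Gibbs states at inverse temperature $\beta$. Suppose that
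\begin{equation}\label{eq:agree}
\left|\tr\big((\rho_R-\rho_R')P^K(t)P^{K'}(t')\big)\right|\le e^{-T}
\end{equation}
for all $P\in\cP$, all $K,K'\in\{H_R,G_R\}$, and all $|t|,|t'|\le2T$. Then $|\lambda_a-\lambda_a'|\le Ce^{-cs}$ for every term acting on $o$.
\end{theorem}

By adding idle qubits, we may assume that $H$ and $G$ act on the same space. We fix $P\in\cP$ for the rest of the section.

\subsection{An Almost Periodic Function}

Set $W=s/16\ge1$ and $M=e^{4W\beta}=e^{T/4}$. We smooth in time with the entire function
\[\varphi(t):=\frac{\cos Wt-\cos2Wt}{\pi Wt^2}\cdot e^{-t^2/(2\beta)}.\]
The first factor is the de la Vall\'ee Poussin kernel. It has $L^1$ norm at most $3$, and its Fourier transform is the trapezoid that equals $1$ on $[-W,W]$ and vanishes outside $[-2W,2W]$. Therefore $\|\varphi\|_1\le3$, and for $|\tau|\le\beta$,
\begin{equation}\label{eq:phi}
|\varphi(t+i\tau)|\le\frac{3W}{2\pi}\,e^{2W\beta+\beta/2}\,e^{-t^2/(2\beta)}\le M\cdot\frac{e^{-t^2/(2\beta)}}{\sqrt{2\pi\beta}}.
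\end{equation}
For $K\in\{H,G\}$ and $z\in\BC$, define
\[A_K(z):=\int_\BR\varphi(t-z)P^K(t)\,dt,\qquad F(z):=\tr\big(\rho A_G(z)A_H(z)\big).\]
These functions are entire. We have $|F|\le9$ on $\BR$, and $|F(z)|\le M^2=e^{T/2}$ for $|\im z|\le\beta$. The identity $A_K(z)=e^{izK}A_K(0)e^{-izK}$ holds for real $z$, and hence for all $z$. It implies that
\begin{equation}\label{eq:KMS}
A_H(z+i\beta)\,\rho=\rho\,A_H(z),\qquad A_G(z+i\beta)\,\rho'=\rho'A_G(z).
\end{equation}

\begin{lemma}\label{lem:swap}
Suppose that each of $U$ and $U'$ has the form $A_K(z)$ or $P^K(t)$, where $K\in\{H,G\}$, $|\re z|\le T$, $|\im z|\le\beta$, and $|t|\le T$. Then $|\tr((\rho-\rho')UU')|\le13e^{-T/2}$.
\end{lemma}

\begin{proof}
For times in $[-2T,2T]$, the error in Proposition~\ref{prop:LR} is at most $e^{-R}\le e^{-T}$. So for such times and $K,K'\in\{H,G\}$, Equation~\eqref{eq:agree} gives $|\tr((\rho-\rho')P^K(t)P^{K'}(t'))|\le5e^{-T}$. For all other times, this quantity is at most $2$.

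Each of $U,U'$ is an integral of some $P^K(\cdot)$ against a complex measure. By \eqref{eq:phi}, this measure has total variation at most $M$, of which at most $2Me^{-T^2/(2\beta)}\le2Me^{-T}$ lies outside $[-2T,2T]$. The total is at most $5M^2e^{-T}+8M^2e^{-T}=13e^{-T/2}$.
\end{proof}

\begin{lemma}\label{lem:periodic}
If $|\re z|\le T$ and $-\beta\le\im z\le0$, then $|F(z+i\beta)-F(z)|\le26e^{-T/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:KMS} and the cyclicity of the trace,
\[F(z+i\beta)=\tr\big(\rho A_H(z)A_G(z+i\beta)\big),\qquad\tr\big(\rho'A_H(z)A_G(z+i\beta)\big)=\tr\big(\rho'A_G(z)A_H(z)\big).\]
Now apply Lemma~\ref{lem:swap} twice.
\end{proof}

The next lemma is the step that gives radius $\beta$ in place of $\beta^2$.

\begin{lemma}\label{lem:derivative}
For all $t\in[0,1]$, we have $|F'(t)|\le Ce^{-s/2}$.
\end{lemma}

\begin{proof}
Consider the rectangles $[-T,T]\times[0,\beta]$ and $[-T,T]\times[-\beta,0]$. By Lemma~\ref{lem:periodic}, $|F|\le10$ on their horizontal sides. On their vertical sides, $|F|\le e^{T/2}$. For $|\re z|\le T/2$ and $|\im z|\le\beta$, the two-constants theorem and Proposition~\ref{prop:harmonic}(b) give
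\begin{equation}\label{eq:logF}
\log|F(z)|\le\log10+\frac T2\cdot\frac{4|\im z|}{\beta\sinh(\pi s/2)}\le\log10+e^{-s}|\im z|.
\end{equation}

First, suppose that $\beta\ge e^s$. Then $|F|\le10e$ on the disc of radius $e^s$ around $t$, and Cauchy's estimate gives $|F'(t)|\le10e\cdot e^{-s}$.

Next, suppose that $\beta<e^s$. Then $|F|\le10e$ in the whole region covered by \eqref{eq:logF}. By the residue theorem,
\[F'(t)=\frac1{2\pi i}\oint F(t+z)\,\frac{(\pi/\beta)^2}{\sinh^2(\pi z/\beta)}\,dz,\]
where the contour bounds the rectangle $[-T/4,T/4]\times[-\beta/2,\beta/2]$. The kernel has period $i\beta$, and its modulus has integral at most $2\pi/\beta$ along a horizontal side. So by Lemma~\ref{lem:periodic}, the two horizontal sides together contribute at most $26e^{-T/2}/\beta$. The vertical sides contribute at most $C/(\beta\sinh^2(\pi s/4))$. Both quantities are $O(e^{-s/2})$.
\end{proof}

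\subsection{Proof of Theorem~\ref{thm:stability}}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
We first remove the smoothing. The function $\hat\varphi(x)=\int\varphi(t)e^{itx}dt$ is the trapezoid convolved with a Gaussian of variance $1/\beta$. So $0\le\hat\varphi\le1$, and $1-\hat\varphi(x)\le2e^{-\beta W^2/8}$ for $|x|\le W/2$. For real $t$, Equation~\eqref{eq:spectral} and Proposition~\ref{prop:tail} give
\[\|A_H(t)-P^H(t)\|_\rho^2=\int(1-\hat\varphi)^2\,d\mu_P\le Ce^{-cs}.\]
The same bound holds for $\|A_G(t)-P^G(t)\|_{\rho'}^2$.

For $t\in[0,1]$, let $f(t)=\tr(\rho P^G(t)P^H(t))$. Then
\[F(t)-f(t)=\tr\big(\rho A_G(t)(A_H(t)-P^H(t))\big)+\tr\big(\rho(A_G(t)-P^G(t))P^H(t)\big).\]
By Lemma~\ref{lem:swap}, replacing $\rho$ with $\rho'$ in the second term costs at most $26e^{-T/2}$. The operators $A_K(t)$ are Hermitian and have norm at most $3$, so Cauchy--Schwarz gives $|F(t)-f(t)|\le Ce^{-cs}$. Since $f(0)=1$, Lemma~\ref{lem:derivative} now implies that
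\[\|P^H(t)-P^G(t)\|_\rho=\sqrt{2-2\re f(t)}\le Ce^{-cs}\qquad\text{for all }t\in[0,1].\]

Every term that meets $B_1$ lies in the window. So by Taylor's theorem and Proposition~\ref{prop:tail},
\[t\cdot\|[H_R-G_R,P]\|_\rho\le Ce^{-cs}+2J^2t^2.\]
Taking $t=e^{-cs/2}$ shows that $\|[H_R-G_R,P]\|_\rho\le Ce^{-cs/2}$. Since $P\in\cP$ was arbitrary, the theorem follows from Proposition~\ref{prop:twirl}.
\end{proof}

\section{Indistinguishable Chains}\label{sec:lower}

Throughout this section, we assume that $b\ge1$, $0<\eps\le e^{-20}$, and $\frac18e^{-b/4}\le\gamma\le\frac18$. We set
\[\alpha=\gamma\eps,\qquad L=\log\frac1\alpha,\qquad k=2R,\qquad\beta_1=b,\qquad\beta_2=(1+3\eps)b,\]
and $\theta_i(x)=\tanh(\beta_ix/2)$. Our goal is the following theorem.

\begin{theorem}\label{thm:chains}
In each of the two cases below, there are XX chains $H_1,H_2$ with the same window and the same couplings in it, such that $\act(H_i,\beta_i)\ge\gamma$ and the coefficient of $X_0X_1$ exceeds $1/6$. Their marginals $\rho_R^{(i)}$ at inverse temperatures $\beta_i$ satisfy the following.
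\begin{enumerate}
\item If $R\log(1+R/b)\le cL$, then $\rho_R^{(1)}=\rho_R^{(2)}$.
\item If $R\le b/576$, then $\|\rho_R^{(1)}-\rho_R^{(2)}\|_1\le12R^2\alpha^{b/(576R)}$.
\end{enumerate}
\end{theorem}

\subsection{Matched Measures}

Let $\sigma_0$ be the sum of three even measures: mass $\gamma$ spread equally on $\pm1/b$, mass $\gamma$ spread equally on the zeros of $\Phi_{R+1}$, and mass $1/8$ spread equally on $\pm1$. Its total mass is $m_0\le3/8$.

\begin{defn}
Let $\delta\ge0$. A \emph{$\delta$-matched pair} consists of two finitely supported even probability measures $\sigma_1,\sigma_2\ge\sigma_0$ on $[-1,1]$ such that, for every real polynomial $q$ of degree at most $k$,
\begin{equation}\label{eq:matched}
\left|\int q\cdot(1+\theta_1)\,d\sigma_1-\int q\cdot(1+\theta_2)\,d\sigma_2\right|\le\delta\|\qo\|.
\end{equation}
\end{defn}

\begin{lemma}\label{lem:matched}
For a $\delta$-matched pair, the chains $H_i=H_{\sigma_i}$ have the same couplings in the window, satisfy $\act(H_i,\beta_i)\ge\gamma$, and have coefficient greater than $1/6$ on $X_0X_1$. Moreover, $\|\rho_R^{(1)}-\rho_R^{(2)}\|_1\le6R^2\delta/\gamma$.
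\end{lemma}

\begin{proof}
Taking $q$ even in \eqref{eq:matched} shows that $\sigma_1$ and $\sigma_2$ have the same moments up to order $2R$. So they share $p_0,\dots,p_R$ and the couplings in the window. By \eqref{eq:chain-act}, the mass at $\pm1/b$ gives activity at least $2\gamma\sech(3/4)\ge\gamma$. The mass at $\pm1$ gives $h_{01}/2\ge1/(2\sqrt8)>1/6$.

Let $u\in\BR^{R+1}$ be a unit vector, and write $p=\sum_{j\le R}u_jp_j=\sum_{j\le R}d_j\Phi_j$. The average of $p^2$ over the zeros of $\Phi_{R+1}$ equals $d_0^2+\frac12\sum_{j\ge1}d_j^2$. This is at most $1/\gamma$, because $\int p^2d\sigma_i=1$. By Cauchy--Schwarz, $\|p\|^2\le(2R+1)/\gamma$.

Now \eqref{eq:Gamma} and \eqref{eq:matched}, with $q=p^2$, give $|u^T(\Gamma^{(1)}-\Gamma^{(2)})u|\le(2R+1)\delta/\gamma$. So the trace norm of $\Gamma^{(1)}-\Gamma^{(2)}$ is at most $(R+1)(2R+1)\delta/\gamma\le6R^2\delta/\gamma$, and Proposition~\ref{prop:gaussian} applies.
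\end{proof}

If no matched pair exists, then duality supplies a polynomial with strong flatness properties.

\begin{lemma}\label{lem:dual}
Suppose that there is no $\delta$-matched pair. Then there is a real polynomial $q$ of degree at most $k$ with the following properties.
\begin{enumerate}
\item For all $x\in[0,1]$, $|q(x)|\le48\alpha+2e^{-bx/2}$.
\item For some $x_*\in[-1,1]$, $|q(x_*)|\ge e^{b|x_*|/2}$.
\item For all $x\in[-1,1]$, $|q(x)e^{bx}+q(-x)|\le30\eps e^b$.
\item We have $\delta\|q\|\le81\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a polynomial $q$, define the even functions $U_i=\qe+\theta_i\qo$. The expression inside the absolute value in \eqref{eq:matched} is $\int U_1d\sigma_1-\int U_2d\sigma_2$, which is a linear functional of $q$. As $\sigma_1$ and $\sigma_2$ vary, these functionals form the convex hull of the compact family
\[q\mapsto\int(U_1-U_2)\,d\sigma_0+(1-m_0)\big(U_1(x)-U_2(y)\big),\qquad x,y\in[0,1].\]
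The space is finite-dimensional, so this hull is compact. By assumption, it is disjoint from the compact convex set of functionals bounded by the seminorm $\delta\|\qo\|$. The support function of the latter set is that seminorm, by Hahn--Banach. Separating the two sets gives a polynomial $q$ with
\begin{equation}\label{eq:separate}
\int(U_1-U_2)\,d\sigma_0>(1-m_0)(\max U_2-\min U_1)+\delta\|\qo\|.
\end{equation}
Adding a constant to $q$ does not affect \eqref{eq:separate}, so we may assume that $q(0)=0$. Then $\min U_1\le0\le\max U_2$. The inequality is strict, so $\qo\ne0$, and we may rescale $q$ so that
\[\max_{x\in[0,1]}e^{-bx/2}|\qo(x)|=1.\]
This gives Property 2, and also $\|\qo\|\ge1$.

For $x\in[0,1]$, we have $0\le\theta_2-\theta_1\le\frac{3\eps bx}2\sech^2\frac{bx}2\le6\eps bxe^{-bx}$. Therefore,
\begin{equation}\label{eq:U}
|U_1(x)-U_2(x)|\le6\eps bxe^{-bx/2}\le9\eps e^{-bx/4}.
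\end{equation}
So the left side of \eqref{eq:separate} is at most $9\eps(2\gamma+e^{-b/4}/8)\le27\alpha$. Since $1-m_0\ge5/8$, we conclude that
\begin{equation}\label{eq:three}
U_1\ge-48\alpha,\qquad U_2\le48\alpha,\qquad\delta\|\qo\|\le27\alpha.
\end{equation}

Fix $x\in[0,1]$. By \eqref{eq:three}, the segment between $U_1(x)$ and $U_2(x)$ meets $[-48\alpha,48\alpha]$. In other words, $|\qe(x)+\theta\qo(x)|\le48\alpha$ for some $\theta\in[\theta_1(x),\theta_2(x)]$. Since $0\le1-\theta\le2e^{-bx}$, Property 1 follows. The same inequality gives $\|q\|\le48\alpha+2\|\qo\|\le3\|\qo\|$, and Property 4 follows.

Finally, \eqref{eq:U} and \eqref{eq:three} give $|U_1|\le48\alpha+9\eps\le15\eps$. Property 3 follows from the identity $q(x)e^{bx}+q(-x)=(1+e^{bx})U_1(x)$.
\end{proof}

\subsection{Degree and Size of the Polynomial}

The next lemma is the source of both the $\sqrt\beta$ threshold and the exponent $\beta/R$.

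\begin{lemma}\label{lem:small}
Let $20\le\ell\le\min(L,b/4)$. Suppose that $q$ has degree at most $k$ and satisfies Properties 1 and 2 of Lemma~\ref{lem:dual}. Then $k^2>b\ell/32$. If also $k\le b/17$, then $\|q\|>50e^{-\ell}e^{b\ell/(144k)}$.
\end{lemma}

\begin{proof}
Let $x_0=2\ell/b\le1/2$ and $Q=q/(50e^{-\ell})$. By Property 1, $|Q|\le1$ on $[x_0,1]$. By Property 2, $|Q(x_*)|>1$, so $y:=x_0-x_*$ is positive. Since $by/4\le\ell/2+b|x_*|/4$ and $\log50<4$, Property 2 gives
\begin{equation}\label{eq:large}
\log|Q(x_*)|\ge\frac{b|x_*|}2+\ell-4>\frac{by}4+\frac\ell4\ge\frac12\sqrt{b\ell y}.
\end{equation}
On the other hand, Proposition~\ref{prop:growth}(a) gives $\log|Q(x_*)|\le k\sqrt{8y}$. So $k^2>b\ell/32$.

Now assume that $k\le b/17$. Let $\Lambda=b\ell/(144k)$, and suppose for contradiction that $\|Q\|\le e^\Lambda$. Set $r=\Lambda/k$. The bound $k^2>b\ell/32$ gives $r\le1/2$, and the bound $k\le b/17$ gives $r\ge x_0$.

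On the disc $|z-x_0|\le r$, we have $|z|\le2r$, so Proposition~\ref{prop:growth}(b) gives $|Q|\le e^{3\Lambda}$. On the radius $[x_0,x_0+r]$, we have $|Q|\le1$. If $y<r$, we apply the two-constants theorem in the slit disc. By Proposition~\ref{prop:harmonic}(c),
\[\log|Q(x_*)|\le6\Lambda\sqrt{y/r}=\frac12\sqrt{b\ell y}.\]
If $y\ge r$, the same bound follows directly from $\|Q\|\le e^\Lambda$. Either way, this contradicts \eqref{eq:large}.
\end{proof}

When the window is wider than the thermal length, we use Property 3 instead.

\begin{lemma}\label{lem:big}
Let $k\ge b/40$. Suppose that $q$ has degree at most $k$ and satisfies Properties 2 and 3 of Lemma~\ref{lem:dual}. Then $\log\frac1\eps\le Ck\log(1+k/b)$.
\end{lemma}

\begin{proof}
Let $N$ be the $\ell_1$ norm of the coefficients of $q$, so that $N\ge1$ by Property 2. The entire function $\Psi(z)=q(z)e^{bz}+q(-z)$ is bounded by $30e^bN$ on the unit disc, and by $30e^bN\eps$ on $[-1,1]$. Since $\frac4\pi\arctan\frac13<\frac12$, the two-constants theorem in each half-disc gives $|\Psi(z)|\le30e^bN\sqrt\eps$ for $|z|\le1/3$.

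Let $D=d/dz$. The polynomial $(D+b)^{k+1}q$ equals $e^{-bz}\Psi^{(k+1)}(z)$. Cauchy's estimates bound it first on the circle $|z|=1/6$, and then coefficient by coefficient. Since $b\le40k$, its coefficients have $\ell_1$ norm at most $C^kk^{k+1}N\sqrt\eps$.

On polynomials of degree at most $k$, with the $\ell_1$ norm, we have $\|D\|\le k$ and
\[(D+b)^{-(k+1)}=b^{-(k+1)}\sum_{j=0}^k\binom{k+j}{j}\left(-\frac Db\right)^j.\]
This operator has norm at most $4^kb^{-(k+1)}(1+k/b)^k$. So $N\le(4C)^k(1+k/b)^{2k+1}N\sqrt\eps$. The claim follows, because $1+k/b\ge41/40$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chains}}

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
By Lemma~\ref{lem:matched}, it suffices to find matched pairs. In each case, we show that the polynomial of Lemma~\ref{lem:dual} cannot exist.

For Part 1, take $\delta=0$. First suppose that $k\le b/40$. Then $b\ge80$, so $\ell=\min(L,b/4)$ is at least $20$. We have $k^2\le b^2/128$, and for small enough $c$ we also have
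\[k^2=4R^2\le8bR\log(1+R/b)\le8cbL\le bL/32.\]
So $k^2\le b\ell/32$, and Lemma~\ref{lem:small} rules out the polynomial.

Next suppose that $k>b/40$. Then $cL\ge R\log(1+R/b)\ge b/6480$, so $L\ge6b$ for small enough $c$. Since $\log\frac1\gamma\le3b$, we obtain
\[\log\frac1\eps\ge\frac L2\ge\frac{k\log(1+k/b)}{8c}.\]
For small enough $c$, Lemma~\ref{lem:big} rules out the polynomial.

For Part 2, we have $k\le b/288$. If $L\ge b/4$, then Lemma~\ref{lem:small} with $\ell=b/4$ shows that a $0$-matched pair exists. Otherwise, take $\ell=L$ and $\delta=2\alpha^{b/(288R)}$. Lemma~\ref{lem:small} would give $\delta\|q\|>100\alpha$, which contradicts Property 4. So a $\delta$-matched pair exists. The distance between its marginals is at most $12R^2\alpha^{b/(288R)}/\gamma$, and $\gamma\ge\alpha\ge\alpha^{b/(576R)}$.
\end{proof}

\section{Putting the Pieces Together}

We now deduce the two main theorems, starting with thermometry.

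\begin{proof}[Proof of Theorem~\ref{thm:thermo}]
For Part 1, let $\delta=\gamma\eps^2/(72|\cP|)$, so that $\log\frac1\delta=O(L)$. Choose a grid of at most $1/\delta$ points in $[b/2,3b/4]$, such that every point of this interval is within $\delta b/2$ of the grid. Estimate $g$ at each grid point using Lemma~\ref{lem:estimate}. Let $\hat\tau$ be the point with the smallest estimate, and output $\hat\beta=2\hat\tau$.

With probability at least $1-\delta$, all estimates have error at most $4\delta$. By Lemma~\ref{lem:shape}, some grid point has value at most $g(\beta/2)+\delta$, and so $g(\hat\tau)\le g(\beta/2)+9\delta$. The lower bound in Lemma~\ref{lem:shape} then gives $(\hat\beta-\beta)^2/\beta^2\le72|\cP|\delta/\gamma=\eps^2$.

For Parts 2 and 3, note that no output is correct for both $\beta_1$ and $\beta_2$, since $(1+\eps)\beta_1<(1-\eps)\beta_2$. So if two instances at these temperatures have the same window and the same $H_R$, then any algorithm needs $\samples\cdot\|\rho_R^{(1)}-\rho_R^{(2)}\|_1\ge2/3$. Part 2 is now immediate from Theorem~\ref{thm:chains}.

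If $R\le b/576$, the same theorem gives
\[\samples\ge\frac{\alpha^{-b/(576R)}}{18R^2}\ge R^{-2}\alpha^{-b/(1152R)},\qquad\text{where }\alpha=\gamma\eps.\]
For any $R$, we may also use the single qubit $H=(\sqrt\gamma/b)Z$. Its activity is $2u^2\sech(u/2)\ge\gamma$, where $u=2\sqrt\gamma\,\beta/b$. Its two Gibbs states are within $3\eps\sqrt\gamma$ in trace norm, so $\samples\ge\alpha^{-1/2}$.

Together, these bounds give $\samples\ge R^{-2}\alpha^{-\Omega(1+b/R)}$ for all $R$. Finally, suppose that $\alpha\le1/b$. Then $R^{-2}\ge\alpha^2$ in the first bound, so this factor is absorbed when $b/R$ exceeds a large constant. For smaller values of $b/R$, the second bound suffices.
\end{proof}

For learning, we need one more known result.

\begin{theorem}[Shadow tomography~\cite{Aar18}]\label{thm:shadow}
Given $m$ observables of norm at most $1$ on a space of dimension $d$, one can estimate all of their expectations in an unknown state up to error $\eta$, with probability at least $2/3$, from $\poly(\log m,\log d,1/\eta)$ copies.
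\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
For Part 1, choose $s=O(\log\frac1\eps)$ so that the error in Theorem~\ref{thm:stability} is at most $\eps$, and let $T=s\beta$. By shrinking the window, we may assume that $R=\lceil2evT\rceil$. The window then contains $e^{O(T)}$ qubits and terms.

Consider all unitaries $P^K(t)P^{K'}(t')$ with $P\in\cP$ and $|t|,|t'|\le2T$, where $K$ and $K'$ are combinations of the terms in the window with coefficients in $[-1,1]$. This family has $e^{O(T)}$ parameters and is $e^{O(T)}$-Lipschitz in them. So it has an $(e^{-T}/4)$-net of size $\exp(e^{O(T)})$ in operator norm. Applying Theorem~\ref{thm:shadow} to the real and imaginary parts, we estimate every expectation on the net up to error $e^{-T}/4$, using $e^{O(T)}=(1/\eps)^{O(\beta)}$ copies.

We output the coefficients of any low-interaction Hamiltonian $G$ that has the given window and whose Gibbs state is within $e^{-T}/4$ of all the estimates. If the estimates are accurate, then $H$ itself qualifies, and every qualifying $G$ satisfies \eqref{eq:agree}. So the output is correct by Theorem~\ref{thm:stability}.

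For Part 2, apply the first part of Theorem~\ref{thm:chains} with $b=\beta$, with $\gamma=e^{-\beta/4}/8$, and with $4\eps$ in place of $\eps$. Here $L\ge\beta/4+\log\frac1\eps$, so its hypothesis holds for small enough $c$. At inverse temperature $\beta$, the chains $H_1$ and $(1+12\eps)H_2$ have the same marginal on $B_R$. All of their coefficients lie in $[-1,1]$, and their coefficients on $X_0X_1$ differ by more than $12\eps/6=2\eps$.
\end{proof}

\end{document}
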